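# Arbitrary Supports and a Converse to the Convergence of the Gaussian Graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian graph Laplacian converges on smooth closed submanifolds, and it blows up near boundaries and several other specific singularities. We prove converse statements.

For an arbitrary probability measure on $\mathbb R^D$, the random-walk graph Laplacian of every quadratic polynomial converges locally uniformly on the support if and only if the support is a $C^1$ submanifold without boundary, with continuous mean curvature, and the measure has a positive $C^1$ density. If the support is compact and rectifiably connected, a uniform bound for this operator on the coordinate functions already forces a manifold.

For the unnormalized operator we assume upper and lower $d$-density bounds and fix a finite $s>d$ with $s\ge2$. Its local $L^s$ norm on the coordinate functions then diverges exactly where the measure fails to be a positive $W^{1,s}$ density on a $W^{2,s}$ submanifold. For $s\le d+2$, the same dichotomy holds almost surely for independent samples under the usual bandwidth condition.

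## 1. From the Graph Laplacian Back to Geometry

Let $X_1,X_2,\dots$ be independent samples from a Borel probability measure $\mu$ on $\mathbb R^D$, with support $M$. Consistency theorems for graph Laplacians assume that $M$ is a manifold. We ask whether the behavior of the operator forces it to be one.

Throughout, $G(z)=e^{-|z|^2}$, $r=\sqrt t$, and
$$u(x,r):=\int G\Big(\frac{y-x}{r}\Big)d\mu(y),\qquad q_r:=r^{-d}u(\cdot,r).$$
The **unnormalized** graph Laplacian in dimension $d$ and the **random-walk** graph Laplacian are
$$L_tf(x):=\frac1{t^{d/2+1}}\int G\Big(\frac{y-x}{r}\Big)\big(f(x)-f(y)\big)d\mu(y),\qquad L^{\rm rw}_tf:=\frac{L_tf}{q_r}.$$
The second does not depend on $d$. The **discrete** operator $L_{n,t}$ is $L_t$ for the empirical measure of $X_1,\dots,X_n$. On the vector of coordinate functions $\iota(x)=x$,
$$L_t\iota=-\tfrac12\nabla q_r,\qquad L_t^{\rm rw}\iota=-\tfrac12\nabla\log u(\cdot,r).\tag{1}$$
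Thus $-2L^{\rm rw}_t\iota$ is the score function of the Gaussian smoothing of $\mu$.

Pal and Tewodrose (2025a,b) expand $L_t$ on manifolds with kinks. They find a term of order $t^{-1/2}$ at border points, and propose $L_{n,t}\iota$ as an edge detector. This leaves open whether some singularity can escape the detector.

## 2. From Kinks to Arbitrary Singularities

Instead of listing singular models, we define the regular ones. Call $x\in M$ a **manifold point** of dimension $d$ if, near $x$, the set $M$ is the graph of a $C^1$ map $h$ over an open subset of a $d$-plane, and $\mu=p\,\mathcal H^d|_M$ with $p$ continuous and positive. Isolated atoms are the case $d=0$.

Write $P_x$ for the projection onto the tangent space, and $\nabla^M=P\nabla$. The **mean curvature** $H$, when it exists, is defined by
$$\int_M \operatorname{tr}(P\,\nabla Y)\,d\mathcal H^d=-\int_M H\cdot Y\,d\mathcal H^d$$
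for $C^1$ vector fields $Y$ supported near $x$. Put $\Delta_Mf=\operatorname{tr}(P\nabla^2f)+H\cdot\nabla f$.

A manifold point of dimension $d$ is **$s$-regular** if $h\in W^{2,s}$ and $p\in W^{1,s}$ near it. All other points of $M$ form a closed set $\operatorname{Sing}_s$.

**Density bounds.** For the unnormalized operator we fix an integer $d\ge1$ and assume that, for some $A,a>0$,
$$\mu(B(x,\rho))\le A\rho^d\ \text{ for all }x,\rho,\qquad \liminf_{\rho\downarrow0}\frac{\mu(B(x,\rho))}{\rho^d}\ge a\ \text{ for $\mu$-a.e. }x.\tag{A}$$
This holds for every Ahlfors $d$-regular measure, rectifiable or not. It also holds for $p\,\mathcal H^d|_E$ when $E$ is any Borel subset of finitely many Lipschitz $d$-graphs and $p$ lies between two positive constants. Kinks, cusps, crossings and fractal borders are therefore allowed.

## 3. Main Results

**Theorem 1 (Random-walk graph Laplacian: uniform convergence).** *Let $\mu$ be any Borel probability measure on $\mathbb R^D$, and let $U$ be open. The following are equivalent.*

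*(a) For every polynomial $f$ of degree at most two, $L_t^{\rm rw}f$ converges locally uniformly on $M\cap U$ as $t\downarrow0$.*

*(b) Every point of $M\cap U$ is a manifold point, $H$ exists and is continuous, and $p$ is $C^1$.*

*In that case, for every $f\in C^2(\mathbb R^D)$ of polynomial growth, locally uniformly on $M\cap U$,*
$$L_t^{\rm rw}f\to-\tfrac14\big(\Delta_Mf+2\nabla^M\log p\cdot\nabla f\big).\tag{2}$$

**Theorem 2 (Random-walk graph Laplacian: boundedness).** *Suppose that $M$ is compact and that any two of its points are joined by a curve of finite length in $M$. Then*
$$\limsup_{t\downarrow0}\ \sup_M|L_t^{\rm rw}\iota|<\infty$$
*if and only if every point of $M$ is a manifold point, $H$ exists and is bounded, and $p$ is Lipschitz.*

**Theorem 3 (Unnormalized graph Laplacian: detection of singularities).** *Assume (A), let $d<s<\infty$ with $s\ge2$, and let $B$ be an open ball.*

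*(i) If $B$ meets $\operatorname{Sing}_s$, then $\int_B|L_t\iota|^sd\mu\to\infty$ as $t\downarrow0$.*

*(ii) If $\overline B$ does not meet $\operatorname{Sing}_s$, this integral stays bounded as $t\downarrow0$.*

**Theorem 4 (Discrete graph Laplacian: almost-sure detection).** *Assume (A), and let $d<s\le d+2$ with $s\ge2$. Let $t_n\to0$ with $nt_n^{d/2+1}/\log n\to\infty$, and put*
$$S_n(B):=\frac1n\sum_{i\le n,\ X_i\in B}|L_{n,t_n}\iota(X_i)|^s.$$
*Almost surely, for all open balls $B$, the sequence $S_n(B)$ tends to infinity if $B$ meets $\operatorname{Sing}_s$, and is bounded if $\overline B$ does not.*

Theorems 1 and 2 assume no dimension, doubling property or rectifiability. That the dimension is a locally constant integer is part of the conclusion. In Theorem 3(i) the divergence holds along every sequence of bandwidths, which is why Theorem 4 needs only one bandwidth per sample size.

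### 3.1 Tools

Adding a coordinate if necessary, we assume that $M$ lies in a hyperplane, so that $d<D$ below. Changing $\mu$ outside a ball changes $q_r$ and $L_tf$ by $O(e^{-c/t})$ on any smaller concentric ball. We use this freely to localize. Let $\omega_d$ be the volume of the unit $d$-ball.

We quote four results.

**Rectifiability** (Arroyo-Rabasa et al., 2019, §3). Let $T$ be a finite matrix-valued measure whose divergence is a finite measure. Suppose that $dT/d|T|$ has rank at least $d$, $|T|$-almost everywhere. Then the restriction of $|T|$ to its points of positive upper $d$-density is $d$-rectifiable.

For the next two results, let $\lambda=\vartheta\,\mathcal H^d|_E$ be a $d$-rectifiable measure in a ball $B$. Suppose that
$$\int\operatorname{tr}(P\nabla Y)\,d\lambda=-\int H_\lambda\cdot Y\,d\lambda\qquad(Y\in C^1_c(B;\mathbb R^D)),\tag{3}$$
where $H_\lambda\in L^s(\lambda)$, $s>d$ and $s\ge2$.

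**Monotonicity** (Simon, 1983, §§17–18). For $0\le f\in C^1$, $B(x,\rho)\subset B$ and $0<\tau<\rho$,
$$\frac1{\tau^{d}}\int_{B(x,\tau)}f\,d\lambda\le\frac1{\rho^{d}}\int_{B(x,\rho)}f\,d\lambda+\int_\tau^\rho\frac1{\eta^{d}}\int_{B(x,\eta)}\big(|\nabla f|+f|H_\lambda|\big)d\lambda\,d\eta.$$

**Allard's theorem** (Allard, 1972; Simon, 1983, §24). There is $\delta=\delta(d,D,s)>0$ with the following property. Suppose that $x\in\operatorname{spt}\lambda$, that $\vartheta\ge1$ $\lambda$-almost everywhere in $B(x,\rho)\subset B$, and that
$$\lambda(B(x,\rho))\le(1+\delta)\omega_d\rho^d,\qquad\rho^{1-d/s}\|H_\lambda\|_{L^s(B(x,\rho),\lambda)}\le\delta.$$
Then $\operatorname{spt}\lambda$ is a $C^1$ graph near $x$.

**Hölder flatness** (David et al., 2001, Proposition 9.1). Suppose that, locally uniformly in $x\in M\cap U$, the local Hausdorff distance from $(M-x)/r$ to the family of linear $d$-planes tends to zero. Suppose also that $M\cap B(x,r)$ lies within $O(r^{1+\alpha})$ of a $d$-plane through $x$, locally uniformly, with $0<\alpha<1$. Then $M\cap U$ is a $C^{1,\alpha}$ submanifold.

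### 3.2 Regular points

**Lemma 5.** *Work in a small neighborhood of a manifold point of dimension $d\ge1$, and let $d<s<\infty$.*

*(i) If $H\in L^s$, then $h\in W^{2,s}$.*

*(ii) If the point is $s$-regular, then $L_t\iota$ is bounded in $L^s(\mu)$ there as $t\downarrow0$.*

*(iii) If $H$ is bounded and $p$ is Lipschitz, then $L_t^{\rm rw}\iota$ is uniformly bounded on $M$ there. If $H$ is continuous and $p$ is $C^1$, then (2) holds uniformly on $M$ there.*

**Proof.** (i) Choose coordinates in which $\nabla h$ is small. Vertical variations give $\operatorname{div}\mathcal A(\nabla h)\in L^s$, where $\mathcal A$ is smooth and $\mathcal A(\zeta)=\zeta+O(|\zeta|^3)$. A difference quotient $v$ of $h$ is uniformly bounded and solves
$$\Delta v=\operatorname{div}(E\nabla v+F),$$
with $\|E\|_\infty$ small and $\|F\|_s$ bounded independently of the step. The interior Calderón–Zygmund estimate and absorption of the first term bound $\|\nabla v\|_s$ locally. Hence $h\in W^{2,s}$.

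In particular, $H$ is given almost everywhere by the classical formula. It is normal to $M$, and $H=(0,\Delta h)+O(|\nabla h||\nabla^2h|)$.

(ii) Cut $p$ off so that it has compact support in the graph, and abbreviate $G=G((y-x)/r)$. The identity $\int(\nabla^M_y(Gp)+GpH)\,d\mathcal H^d=0$ gives
$$L_t\iota(x)=-\frac1{2r^d}\int G\,(\nabla^Mp+pH)\,d\mathcal H^d+\frac1{r^{d+2}}\int G\,(I-P_y)(x-y)\,p\,d\mathcal H^d.$$
For $x=(\xi,h(\xi))$ and $y=(\eta,h(\eta))$,
$$|(I-P_y)(x-y)|\le|h(\xi)-h(\eta)-\nabla h(\eta)(\xi-\eta)|.$$
Let $F=|\nabla^Mp|+|\nabla^2h|$ on the coordinate ball, extended by zero. Taylor's formula yields, for almost every $\xi$,
$$|L_t\iota(x)|\le C\int_{\mathbb R^d}G(w)\Big(F(\xi+rw)+|w|^2\int_0^1F(\xi+\tau rw)\,d\tau\Big)dw.$$
Minkowski's inequality bounds the $L^s$ norm by $C\|F\|_s$.

(iii) By (i), the second fundamental form lies in $L^{4d}$. For each nearby $x$, write $M-x$ as the graph of $h$ over its tangent space. These maps are uniformly bounded in $W^{2,4d}$ on a fixed ball. Hence $|\nabla h(\xi)|\le C|\xi|^{3/4}$ and $|h(\xi)|\le C|\xi|^{7/4}$.

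Suppose that $H$ is continuous and $p$ is $C^1$. In these coordinates, uniformly in $x$,
$$G\,d\mu=G(\xi/r)\Big(p(x)+\nabla^Mp(x)\cdot\xi+o(|\xi|)+O(|\xi|^{7/2}r^{-2})\Big)d\xi.$$
Cut $h$ off outside a fixed ball, and put $g(r)=\int G(w)h(rw)\,dw$. Then
$$L_t\iota(x)=-\tfrac12\pi^{d/2}\nabla^Mp(x)-p(x)\,r^{-2}g(r)+o(1).$$
We have $g(0)=0$ and $g'(r)=\frac r2\int G(w)\Delta h(rw)\,dw$. By Hölder's inequality, the corresponding Gaussian average of $|\nabla h||\nabla^2h|$ is $O(r^{1/2})$. Therefore $r^{-2}g(r)\to\frac14\pi^{d/2}H(x)$.

Moreover $q_r(x)\to\pi^{d/2}p(x)$, and the normalized second moment of $(y-x)/r$ tends to $\frac12P_x$. Taylor expansion of $f$ gives (2). If $H$ is only bounded and $p$ Lipschitz, the same computation gives $L_t^{\rm rw}\iota=O(1)$. ∎

At an isolated atom, $L_t^{\rm rw}f\to0$. So Lemma 5 proves (b)⇒(a) in Theorem 1 and, by compactness, the "if" part of Theorem 2 and Theorem 3(ii).

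### 3.3 Singular points

The next proposition gives Theorem 3(i), since a bounded sequence in $L^s$ has a weakly convergent subsequence.

Its proof uses $L_t\iota$ in two ways. As an approximate divergence, it controls mean curvature. As the gradient (1), it makes the density continuous. The second fact supplies the density hypothesis of Allard's theorem at every point.

**Proposition 6.** *Let $\mu$ be a finite measure satisfying (A), and let $d<s<\infty$ with $s\ge2$. Suppose that $t_j\to0$ and $L_{t_j}\iota\rightharpoonup\ell$ weakly in $L^s(B,\mu)$. Then every point of $M\cap B$ is $s$-regular, and*
$$\ell=-\tfrac14\pi^{d/2}\big(pH+2\nabla^Mp\big).\tag{4}$$

**Proof.** *Step 1: a divergence identity.* With $z=(y-x)/r$, define
$$\sigma_r(x):=r^{-d}\int z\otimes z\;G(z)\,d\mu(y).$$
By (A), $q_r$ and $\sigma_r$ are uniformly bounded. For $Y\in C_c^1(B;\mathbb R^D)$, exchanging $x$ and $y$ gives
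$$\begin{aligned}\int Y\cdot L_t\iota\,d\mu&=\frac1{2r^{d+2}}\iint G(z)\,(Y(x)-Y(y))\cdot(x-y)\,d\mu\,d\mu\\&=\frac12\int\operatorname{tr}(\sigma_r\nabla Y)\,d\mu+o(1).\end{aligned}$$
Pass to a subsequence along which $\sigma_{r_j}\to\sigma$ weakly-$*$ in $L^\infty(\mu)$. Then
$$\int\operatorname{tr}(\sigma\nabla Y)\,d\mu=2\int Y\cdot\ell\,d\mu.\tag{5}$$

*Step 2: rectifiability.* Let $Q$ be an orthogonal projection whose kernel has dimension $d-1$. The set $\{y\in B(x,r):|Q(y-x)|\le\varepsilon r\}$ is covered by $C\varepsilon^{1-d}$ balls of radius $2\varepsilon r$. Its measure is therefore at most $CA\varepsilon r^d$, and
$$\operatorname{tr}(Q\sigma_r(x))\ge e^{-1}\varepsilon^2\big(r^{-d}\mu(B(x,r))-CA\varepsilon\big).$$
Fix $\varepsilon$ small. By (A) and Fatou's lemma, $\operatorname{tr}(Q\sigma)\ge c>0$ almost everywhere, with $c$ independent of $Q$. Taking a countable dense family of such $Q$ shows that $\operatorname{rank}\sigma\ge d$ almost everywhere.

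By (5), the rectifiability theorem applies to $\chi\sigma\mu$ for each $\chi\in C^1_c(B)$. Since $|\sigma|$ is bounded below, (A) provides positive upper density almost everywhere on $\{\chi\neq0\}$. Thus $\mu|_B=p\,\mathcal H^d|_E$ is rectifiable, with $a\le\omega_dp\le A$.

Approximate tangent planes exist almost everywhere, and (A) controls the Gaussian tails. Hence
$$q_r\to\pi^{d/2}p,\qquad\sigma_r\to\tfrac12\pi^{d/2}p\,P\qquad\mu\text{-a.e. in }B.\tag{6}$$
By (5), the measure $\lambda:=p\,\mu|_B=p^2\mathcal H^d|_E$ satisfies (3) with
$$H_\lambda=-4\pi^{-d/2}\ell/p\in L^s(\lambda).$$
Its support in $B$ is $M\cap B$.

*Step 3: the density at every point.* Since $\lambda(B(x,\eta))\le C\eta^d$, monotonicity and Hölder's inequality give
$$\frac1{\tau^{d}}\int_{B(x,\tau)}f\,d\lambda\le\frac1{\rho^{d}}\int_{B(x,\rho)}f\,d\lambda+C\rho^{1-d/s}\big\||\nabla f|+f|H_\lambda|\big\|_{L^s(\lambda)}.\tag{7}$$
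Taking $f=1$ shows that
$$\Theta(x):=\lim_{\tau\downarrow0}\frac{\lambda(B(x,\tau))}{\omega_d\tau^d}$$
exists everywhere in $B$ and is upper semicontinuous. As $\Theta=p^2$ almost everywhere, $\Theta\ge(a/\omega_d)^2$ on all of $M\cap B$.

Now take $f=(q_{r_i}-q_{r_j})^2$. By (1) and the hypothesis, the last norm in (7) is bounded independently of $i,j$. Letting $\tau\to0$ gives, for $x\in M$ with $B(x,\rho)\subset B$,
$$|q_{r_i}(x)-q_{r_j}(x)|^2\le C\rho^{-d}\|q_{r_i}-q_{r_j}\|_{L^2(\lambda)}^2+C\rho^{1-d/s}.$$
By (6), the $L^2$ norm tends to zero. Since $\rho$ is arbitrary, $q_{r_j}$ converges locally uniformly on $M\cap B$. So $p$ has a continuous positive representative, and $q_{r_j}(x)\to\pi^{d/2}p(x)$ at every $x\in M\cap B$.

On the other hand, $\mu=\lambda/p$ in $B$, and the continuity of $p$ gives
$$\frac{\mu(B(x,\tau))}{\omega_d\tau^d}\to\frac{\Theta(x)}{p(x)}.$$
Radial integration then gives $q_r(x)\to\pi^{d/2}\Theta(x)/p(x)$. Comparing the two limits,
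$$\Theta(x)=p(x)^2\qquad\text{for every }x\in M\cap B.$$

*Step 4: regularity.* Fix $x\in M\cap B$. By continuity of $p$, the measure $(1+\delta/2)p(x)^{-2}\lambda$ has multiplicity at least one near $x$. Its density at $x$ is $1+\delta/2$. Allard's theorem applies in a small ball, so $M$ is a $C^1$ graph near $x$. As $\mu$ has density $p$ at every point of this graph, $\mu=p\,\mathcal H^d|_M$ there.

The gradients of $q_{r_j}$ are bounded in $L^s$. Hence $p\in W^{1,s}$, and $\pi^dq_{r_j}^{-2}\to p^{-2}$ uniformly and weakly in $W^{1,s}$ near $x$. Test (3) with $\pi^dq_{r_j}^{-2}Y$ and pass to the limit. This shows that $M$ has mean curvature
$$H=H_\lambda-2\nabla^M\log p\in L^s,$$
which is (4). Lemma 5(i) finishes the proof. ∎

### 3.4 Blow-ups of an arbitrary measure

We now drop (A). Put
$$\mu_{x,r}(E):=\frac{\mu(x+rE)}{u(x,r)},\qquad\gamma_{x,r}:=G\,\mu_{x,r}.$$
Then $\gamma_{x,r}$ is a probability measure. Define
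$$b(x,r):=\int z\,d\gamma_{x,r},\qquad N(x,r):=2\int|z|^2d\gamma_{x,r}=r\,\partial_r\log u(x,r).$$
Direct computation gives
$$L_t^{\rm rw}\iota=-b/r,\qquad L_t^{\rm rw}(|\iota|^2)=2\iota\cdot L_t^{\rm rw}\iota-N/2.\tag{8}$$
Moving the center amounts to an exponential tilt:
$$\Phi(w):=w+b(x+rw,r)=\frac{\int z\,e^{2w\cdot z}d\gamma_{x,r}}{\int e^{2w\cdot z}d\gamma_{x,r}}.$$
In particular, $\nabla\Phi(0)$ is twice the covariance matrix of $\gamma_{x,r}$.

**Lemma 7.** *Suppose that $u(x,Rr)\le C_0R^mu(x,r)$ for all $R\ge1$. Let $Q$ be an orthogonal projection, and put $\beta^2=\int|Qz|^2d\gamma_{x,r}$. Then, with $C=C(C_0,m,D)$,*
$$|Q\nabla\Phi(0)|\le C\beta,\qquad|Q(\Phi(w)-\Phi(0)-\nabla\Phi(0)w)|\le C\beta|w|^2\quad(|w|\le1).$$

**Proof.** We have $\mu_{x,r}(B(0,R))\le eC_0R^m$ for $R\ge1$, so $\int e^{6|z|}d\gamma_{x,r}\le C$. By Cauchy–Schwarz, the numerator of $Q\Phi$ and its first two derivatives are at most $C\beta$ on the unit ball. The denominator is bounded below and has bounded derivatives there. ∎

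Suppose now that
$$b(\cdot,r)\to0\quad\text{locally uniformly on }M\cap U\neq\emptyset.\tag{9}$$
A **blow-up** is a limit $\nu$ of measures $\mu_{x_i,r_i}$, where $r_i\to0$ and the $x_i$ lie in a compact subset of $M\cap U$. Convergence means narrow convergence of the finite measures $G(\cdot/R)\mu_{x_i,r_i}$ for every $R>0$. It is metrizable, since integer values of $R$ suffice.

A convergent subsequence exists whenever $u(x_i,Rr_i)/u(x_i,r_i)$ is bounded in $i$ for each $R$. The quantities $u,b,N$ pass to the limit locally uniformly, and we write $u_\nu,b_\nu,N_\nu$ for those of $\nu$.

By (9), $b_\nu(y,\cdot)=0$ whenever $y$ is a limit of points of $(M-x_i)/r_i$. This includes $y=0$ and every $y\in\operatorname{spt}\nu$. Let $V_\nu$ be the linear span of $\operatorname{spt}\nu$.

Part (i) below is a Gaussian form of an argument of Mattila and Preiss (1995).

**Lemma 8.** *Assume (9).*

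*(i) If a blow-up satisfies $u_\nu(0,R\rho)\le CR^mu_\nu(0,\rho)$ for all $R,\rho\ge1$, then $N_\nu(0,\rho)\to\dim V_\nu$ as $\rho\to\infty$.*

*(ii) Blow-ups exist. Let $k$ be the least value of $\dim V_\nu$. If $\dim V_\nu=k$, then $\nu$ is a multiple of $\mathcal H^k|_{V_\nu}$, and $(M-x_i)/r_i\to V_\nu$ in the local Hausdorff sense.*

**Proof.** (i) Let $\Phi_\rho$ be the tilt map of $\nu$ at $(0,\rho)$. It fixes $0$, and it fixes $y/\rho$ for each $y\in\operatorname{spt}\nu$. Lemma 7 with $Q=I$ gives
$$\nabla\Phi_\rho(0)y=y+O(|y|^2/\rho).$$
Thus $\nabla\Phi_\rho(0)$ tends to the identity on $V_\nu$. It vanishes on $V_\nu^\perp$, and its trace is $N_\nu(0,\rho)$.

(ii) Let $\nu$ be either $\mu$ or a blow-up. At $\nu$-almost every $y$ we have $\liminf_{\rho\downarrow0}\rho^{-D}\nu(B(y,\rho))>0$, so $\rho^{-D-1}u_\nu(y,\rho)\to\infty$. Let $\rho_i$ maximize this expression on $[1/i,1]$. Then $\rho_i\to0$ and
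$$u_\nu(y,R\rho_i)\le R^{D+1}u_\nu(y,\rho_i)\qquad(1\le R\le1/\rho_i).$$
Hence a subsequence of $\nu_{y,\rho_i}$ converges. For $\nu=\mu$ and $y\in U$, this proves existence. If $\nu$ is a blow-up and $y\in\operatorname{spt}\nu$, a diagonal argument shows that the limit is again a blow-up of $\mu$.

Now let $\dim V_\nu=k\ge1$. Suppose that some $u_\nu(\cdot,\rho)$ is not constant on $V_\nu$. One of its directional derivatives $g$ is then a nonzero real-analytic function on $V_\nu$ that vanishes on $\operatorname{spt}\nu$. Its zero set is covered by the countably many hypersurfaces
$$\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}\subset V_\nu.$$
One of them, $\Gamma$, has positive $\nu$-measure. Apply the preceding construction at a typical $\nu$-density point $y$ of $\Gamma$. The resulting blow-up is supported in $T_y\Gamma$, which has dimension $k-1$. This contradicts the choice of $k$.

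So every $u_\nu(\cdot,\rho)$ is constant on $V_\nu$. Letting $\rho\to0$ shows that $\nu$ is a multiple of $\mathcal H^k|_{V_\nu}$. For $k=0$ this is trivial.

Every point of $V_\nu=\operatorname{spt}\nu$ is a limit of points of $(M-x_i)/r_i$. Conversely, any subsequential limit $y$ of such points satisfies $b_\nu(y,1)=0$. It is then the barycenter of a probability measure on $V_\nu$, so $y\in V_\nu$. ∎

### 3.5 Proofs of Theorems 1 and 2

**Proposition 9.** *Suppose that, locally uniformly on $M\cap U$ as $r\downarrow0$, we have $b(\cdot,r)=O(r)$ and $N(\cdot,r)\to N_0$. Then every $x\in M\cap U$ is a manifold point of dimension $N_0(x)$, $H$ is locally bounded, and $p$ is locally Lipschitz. If $L_t^{\rm rw}\iota$ also converges locally uniformly, then $H$ is continuous and $p$ is $C^1$.*

**Proof.** All estimates are uniform for $x$ in a compact subset of $M\cap U$ and $r\le r_0$, with $r_0$ small.

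*Step 1: flatness.* We have $N\le m$ for some $m$, while $u\le1$ and $u(x,r_0)$ is bounded below. Hence
$$u(x,Rr)\le CR^mu(x,r)\qquad(R\ge1).\tag{10}$$
So every sequence of rescalings has a convergent subsequence. The function $N_0$ is continuous, and a blow-up with $x_i\to x$ has $N_\nu(0,\cdot)\equiv N_0(x)$. By Lemma 8(i), $N_0(x)=\dim V_\nu$ is an integer.

Shrink $U$ so that $N_0\equiv d$. All blow-ups now have the same dimension, so Lemma 8(ii) applies to each of them. The rescaled supports therefore approach $d$-planes, locally uniformly. If $d=0$, this says that all points are isolated. Assume from now on that $d\ge1$. Then
$$\beta(x,r):=\min_Q\Big(\int|Qz|^2d\gamma_{x,r}\Big)^{1/2}\longrightarrow0$$
locally uniformly, where $Q$ runs over orthogonal projections of rank $D-d$.

*Step 2: improvement of flatness.* Let $Q$ attain $\beta=\beta(x,r)$, and put $T=Q-Q\nabla\Phi(0)$. By Lemma 7, $\|T-Q\|\le C\beta\le\frac12$. The range of $T$ lies in that of $Q$. So the projection $Q'$ onto $(\ker T)^\perp$ has rank $D-d$ and satisfies $|Q'z|\le2|Tz|$.

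If $x+rz\in M$ and $|z|\le1$, then $z=\Phi(z)-\Phi(0)+O(r)$. Lemma 7 gives
$$|Tz|\le C\beta|z|^2+Cr.\tag{11}$$
For $|z|>1$ we simply have $|Tz|\le|Qz|+C\beta|z|^2$.

Let $0<\theta<\frac12$. Substitute $z=\theta w$ and take $L^2(\gamma_{x,\theta r})$ norms in $w$. By (10), the fourth moment of this measure is bounded independently of $\theta$. Also,
$$\int_{|\theta w|>1}|Q\theta w|^2d\gamma_{x,\theta r}(w)\le\frac{u(x,r)}{u(x,\theta r)}\,e^{1-\theta^{-2}}\beta^2\le C\theta^4\beta^2.$$
It follows that
$$\beta(x,\theta r)\le C\theta\,\beta(x,r)+Cr/\theta,$$
with $C$ independent of $\theta$. Fix $\theta$ with $C\theta\le\theta^{3/4}$ and iterate. This gives $\beta(x,r)=O(r^{1/2})$.

By (11), $|Qz|\le C(\beta+r)=O(r^{1/2})$ whenever $x+rz\in M$ and $|z|\le1$. The Hölder flatness theorem shows that $M\cap U$ is a $C^{1,1/2}$ submanifold.

*Step 3: density and curvature.* Let $\Gamma\subset M$ be a small graph over a ball. By (1), $\log q_r$ is Lipschitz on $\Gamma$, uniformly in $r$. By Fubini,
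$$\int_\Gamma q_r\,d\mathcal H^d=\int\Big[r^{-d}\int_\Gamma G\Big(\frac{y-x}r\Big)d\mathcal H^d(x)\Big]d\mu(y).$$
The bracket is uniformly bounded, and it tends to $\pi^{d/2}$ for $y\in\Gamma$. Since $\mu(\Gamma)>0$, we obtain $c\le q_r\le C$ on $\Gamma$ for small $r$.

The upper bound gives $\mu(B(x,r))\le Cr^d$ on $\Gamma$. This controls the Gaussian tails, so the lower bound gives $\mu(B(x,r))\ge c'r^d$ on a smaller patch. Thus the restriction of $\mu$ to a small ball satisfies (A), and $L_t\iota=q_rL_t^{\rm rw}\iota$ is bounded on $M$ in a smaller ball.

Apply Proposition 6 with $s=d+1$ along a weakly convergent sequence. The limit $\ell$ is bounded. The two terms of (4) are respectively normal and tangent, so $H$ and $\nabla^Mp$ are both bounded. If $L_t^{\rm rw}\iota$ converges locally uniformly, then by (6) the function $\ell=\pi^{d/2}p\lim L_t^{\rm rw}\iota$ is continuous. So are its normal and tangential parts. ∎

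**Proof of Theorem 1.** By (8), condition (a) gives all the hypotheses of Proposition 9, and hence (b). The converse and (2) were proved in Section 3.2. ∎

**Proof of Theorem 2.** It remains to prove the "only if" part. By (8), $b=O(r)$ uniformly on $M$. Let $k$ be as in Lemma 8, with $U=\mathbb R^D$.

*Claim.* For each $\varepsilon\in(0,\frac12)$ there is $K_\varepsilon\ge2$ with the following property. If $x\in M$, $r\le1/K_\varepsilon$ and $N(x,\cdot)\le k+\frac12$ on $[r,K_\varepsilon r]$, then $|N(x,\cdot)-k|\le\varepsilon$ on $[r/2,r]$.

Otherwise, take counterexamples $(x_i,r_i)$ for $K_\varepsilon=i$. Since $N=r\partial_r\log u$, a subsequence of $\mu_{x_i,r_i}$ converges to a blow-up $\nu$. It satisfies $N_\nu(0,\cdot)\le k+\frac12$ on $[1,\infty)$. Lemma 8(i) gives $\dim V_\nu\le k$, and then Lemma 8(ii) gives $N_\nu(0,\cdot)\equiv k$. This contradicts the choice of the counterexamples and proves the claim.

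Put $K=K_{1/4}$. Let $\Omega$ be the set of $x\in M$ such that $N(x,\cdot)<k+\frac12$ on $[r,Kr]$ for some $r\le1/K$. The same $r$ works for all nearby points, so $\Omega$ is relatively open. Iterating the claim gives $N\le k+\frac12$ on $(0,Kr]$ at all these points. The claim with arbitrary $\varepsilon$ then gives $N(\cdot,r)\to k$ locally uniformly on $\Omega$. Hence Proposition 9 applies on $\Omega$.

If $\mu_{x_i,r_i}\to\nu$ with $\dim V_\nu=k$, then $N_\nu(0,\cdot)\equiv k$, so $x_i\in\Omega$ for large $i$. In particular $\Omega$ contains a point $x$. It is a manifold point of dimension $k$, so $u(x,r)\asymp r^k$ as $r\downarrow0$.

Let $y\in M$ be arbitrary. Integrating (1) along a curve of finite length from $x$ to $y$ gives $u(y,r)\asymp r^k$. There is therefore a blow-up centered at $y$, and it satisfies $u_\nu(0,R)\asymp R^k$. Lemma 8(i) forces $\dim V_\nu=k$, so $y\in\Omega$. Thus $\Omega=M$, and compactness finishes the proof. ∎

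### 3.6 Proof of Theorem 4

Write $r=\sqrt{t_n}\le1$ and condition on $X_i$. For $j\ne i$, the vectors
$$r^{-d-2}G\big((X_j-X_i)/r\big)(X_i-X_j)$$
are independent, have mean $L_{t_n}\iota(X_i)$, and are bounded by $Cr^{-d-1}$. By (A), their second moments are at most $Cr^{-d-2}$. Bernstein's inequality gives
$$\mathbb P\Big(\max_{i\le n}\big|L_{n,t_n}\iota(X_i)-\tfrac{n-1}nL_{t_n}\iota(X_i)\big|>1\Big)\le Cn\,e^{-cnr^{d+2}}.$$

Fix a ball $B$, and put $E_n(B)=\int_B|L_{t_n}\iota|^sd\mu$. The variables $W_i=1_B(X_i)|L_{t_n}\iota(X_i)|^s$ are independent and have mean $E_n(B)$. By (A) they lie in $[0,Cr^{-s}]$, so their variances are at most $Cr^{-s}E_n(B)$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_{i\le n}W_i-E_n(B)\Big|>\tfrac12E_n(B)+1\Big)\le2e^{-cnr^s}.$$

Since $s\le d+2$, both bounds are summable in $n$. Almost surely, for every ball with rational center and radius, and all large $n$,
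$$c\,E_n(B)-C\le S_n(B)\le C\,E_n(B)+C.$$
A ball that meets $\operatorname{Sing}_s$ contains a rational ball that meets it. A closed ball that misses $\operatorname{Sing}_s$ is covered by finitely many rational balls whose closures miss it. Theorem 3 now gives both assertions. ∎

## 4. Examples and Application to Edge Detection

### 4.1 Limits of the hypotheses

**Pointwise convergence, and the exponent $s=d$.** Let $\mu$ be uniform on two orthogonal unit $d$-discs in $\mathbb R^{2d}$ that meet at their common center. On $M\cap B(0,\frac12)$, up to an exponentially small error,
$$L_t\iota(x)=c\,t^{-1}e^{-|x|^2/t}x.$$
The integral of $|L_t\iota|^s$ there is of order $t^{(d-s)/2}$, so Theorem 3(i) fails for $s=d$. Also, for smooth $f$, $L_t^{\rm rw}f$ converges at every point of this set, including the origin by symmetry. Thus pointwise convergence is not enough in Theorem 1.

**A single sequence of bandwidths.** Theorem 1 also needs the full limit $t\downarrow0$. Let $a_1=\frac14$ and $a_{j+1}=a_j^5$. Let $\mu$ be the law of $\sum_j\epsilon_ja_j$, with independent fair bits $\epsilon_j$. Its support is a Cantor set.

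The clusters of generation $j$ have mass $2^{-j}$, diameter at most $2a_j^5$, and separation at least $a_j/2$. With $t_j=a_j^4$, it follows that $L_{t_j}^{\rm rw}f\to0$ uniformly on $M$ for every Lipschitz $f$.

**The lower density bound.** For a smooth compactly supported density on $\mathbb R^d$, (1) shows that $L_t\iota$ is bounded, although the support has a boundary. So the lower bound in (A) cannot be omitted.

### 4.2 What the edge detector sees

The generalized normal of Pal and Tewodrose vanishes at a cusp, and the first example has $L_t\iota=0$ at a crossing. On a minimal variety with constant density, such as $\{z^2=w^3\}\subset\mathbb C^2$ near the origin, $L_t\iota$ tends to zero at every regular point. Theorems 3 and 4 show that all these singularities are still detected, once the scores are aggregated over a neighborhood.

For an image, let $I$ be an intensity or color map on the unit square that is Lipschitz on each of finitely many Borel pieces. If $Z$ is uniform on the square, the law of $(Z,I(Z))$ satisfies (A) with $d=2$. For $2<s\le4$, Theorem 4 locates its singular set with no assumption on the shape of the pieces. The theorem concerns independent samples rather than a pixel grid, and it gives no rate of divergence.

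## 5. Earlier Work and Outlook

Belkin and Niyogi (2008), Giné and Koltchinskii (2006) and Hein et al. (2007) proved convergence on smooth manifolds. The bandwidth condition of Theorem 4 is the usual one for uniform convergence in that setting. Belkin et al. (2012) treated boundaries, edges and intersections, and Andersson and Avelin (2023) built tests for intersections of smooth manifolds. Later work covers kinks (Pal and Tewodrose, 2025a,b), isolated singularities (Pal, 2025), boundary layers at corners (Brosse and Dalalyan, 2026), and $L^p$ convergence for ball kernels on completions of manifolds (Dias, 2026). All of these start from a prescribed geometry and derive the behavior of the operator. Our results go in the opposite direction.

The closest converse results belong to geometric measure theory. Conditions on singular integrals or local centers of mass give rectifiability (Mattila and Preiss, 1995; Mayboroda and Volberg, 2009; Villa, 2019), which describes the measure only almost everywhere. Conditions on ratios of ball volumes give smoothness outside a singular set, which can be nonempty (David et al., 2001; Preiss et al., 2009). Kolasiński et al. (2013) characterize $W^{2,s}$ submanifolds through global curvatures built from simplices or tangent spheres. Kernel approximations of the first variation, using given tangent planes, were developed by Buet et al. (2017). Here the hypothesis concerns the graph Laplacian itself, and regularity holds at every point.

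Questions that we have not settled include:

- whether rectifiable connectedness can be removed from Theorem 2;
- whether Theorem 3 holds without the upper bound in (A);
- which kernels other than the Gaussian satisfy Theorem 1.

## References

W. K. Allard. On the first variation of a varifold. *Annals of Mathematics*, 95:417–491, 1972.

M. Andersson and B. Avelin. Exploring singularities in point clouds with the graph Laplacian: an explicit approach, 2023. arXiv:2301.00201.

A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, and F. Rindler. Dimensional estimates and rectifiability for measures satisfying linear PDE constraints. *Geometric and Functional Analysis*, 29:639–658, 2019.

M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *Journal of Computer and System Sciences*, 74:1289–1308, 2008.

M. Belkin, Q. Que, Y. Wang, and X. Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. In *Conference on Learning Theory*, 2012.

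N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures, 2026. arXiv:2607.04514.

B. Buet, G. P. Leonardi, and S. Masnou. A varifold approach to surface approximation. *Archive for Rational Mechanics and Analysis*, 226:639–694, 2017.

G. David, C. Kenig, and T. Toro. Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Communications on Pure and Applied Mathematics*, 54:385–449, 2001.

M. Dias. $L^p$ convergence of AMV Laplacians on completions of Riemannian manifolds, 2026. arXiv:2610.36125.

E. Giné and V. Koltchinskii. Empirical graph Laplacian approximation of Laplace–Beltrami operators: large sample results. In *High Dimensional Probability*, IMS, 2006.

M. Hein, J.-Y. Audibert, and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *Journal of Machine Learning Research*, 8:1325–1368, 2007.

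S. Kolasiński, P. Strzelecki, and H. von der Mosel. Characterizing $W^{2,p}$ submanifolds by $p$-integrability of global curvatures. *Geometric and Functional Analysis*, 23:937–984, 2013.

P. Mattila and D. Preiss. Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *Journal of the London Mathematical Society*, 52:482–496, 1995.

S. Mayboroda and A. Volberg. Boundedness of the square function and rectifiability. *Comptes Rendus Mathématique*, 347, 2009.

S. Pal. Asymptotics of the graph Laplace operator near an isolated singularity, 2025. arXiv:2512.13314.

S. Pal and D. Tewodrose. Manifolds with non-smooth boundaries and asymptotics of the graph Laplacian. *Proceedings of Machine Learning Research*, 325:246–250, 2025a.

S. Pal and D. Tewodrose. Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel, 2025b. arXiv:2507.07751.

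D. Preiss, X. Tolsa, and T. Toro. On the smoothness of Hölder doubling measures. *Calculus of Variations and Partial Differential Equations*, 35:339–363, 2009.

L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

M. Villa. A square function involving the center of mass and rectifiability, 2019. arXiv:1910.13747.
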